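# Nearly Complete-Data Rates in Functional Linear Regression with Nonignorable Missing Responses, Unknown Tilt and Unknown Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When images or curves are used to predict a clinical score, the score is often missing for reasons related to its value. We study functional linear regression under the exponential tilting response model, without a validation sample. The tilting parameter, the error distribution and a Lipschitz effect of the predictor on the response odds are all unknown. We assume that the principal component scores are independent and bounded, with densities bounded above and below. The error is sub-Gaussian, is independent of the predictor, and has a density component bounded below on some interval. The tilt is bounded away from zero, and the response rate varies with the predictor.

A minimum distance estimator then recovers the tilt and the mean response at the rate $n^{-1/2}$, and the coefficient function at the usual complete-data rates, each multiplied by $n^{C/\log\log n}$. We prove that a factor $n^{c/\log\log n}$ is unavoidable. If the response rate may be constant, no estimator of the mean response converges uniformly faster than a power of $1/\log n$.

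**Keywords:** Estimating equation; exponential tilting; functional data; minimax rate; nonignorable missing data; rational approximation.

## 1. Introduction

Imaging studies routinely relate a scan taken at baseline to a score recorded months later. The functional linear model is a standard tool for this task, and its optimal rates are well understood when all scores are observed (Hall and Horowitz, 2007; Cardot and Johannes, 2010). In practice many subjects do not return, and whether they return may depend on the score they would have obtained.

The exponential tilting model of Kim and Yu (2011) describes such nonresponse by a nonparametric covariate effect $G$ and a scalar tilt $\phi$. The tilt is not identified without further information. That information usually comes from one of the following sources:

- a follow-up of nonrespondents;
- a covariate excluded from the response mechanism (Shao and Wang, 2016; Shetty et al., 2021);
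- a parametric outcome law (Miao et al., 2016; Liu et al., 2022);
- the extreme tail of the outcome (D'Haultfœuille and Maurel, 2013).

Sun et al. (2018) showed that a covariate which affects response and is independent of the outcome also gives identification. Their estimators, like those of Sun et al. (2023), rely on working models in order to avoid the curse of dimensionality described by Robins and Ritov (1997).

Li et al. (2018) combined exponential tilting with functional linear regression, and called the resulting model ETFLR. Their theory takes $\phi$ as known, and their procedure estimates it from a validation sample. They obtained a polynomial rate for an estimator that uses the true conditional expectations. Their feasible estimator smooths over the function space, and for the predictors considered here its error bound is only logarithmic. This leaves open how accurately ETFLR can be fitted, and whether the validation sample is needed.

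We answer both questions without a parametric model for the error. Our main conditions are independence of the error and the predictor, independent bounded scores, a Lipschitz $G$, a nonzero tilt and a nonconstant response rate. Under these conditions the tilt, the mean response and the coefficient function can all be estimated from the incomplete sample alone. The minimax risk of each exceeds the usual complete-data rate by a factor $n^{\Theta(1/\log\log n)}$. Bounded errors are covered, as are normal ones.

The proof rests on one observation. As a function of $x=e^{-\phi y}$, the response probability has a single pole, whose position is determined by the predictor. Its average over a small set of predictors is therefore holomorphic outside a small disc. Two sets with different response rates give disjoint discs. A change in the error law affects both sets in the same way, so it can be hidden only by a function that is holomorphic on the whole sphere, and hence constant. Making this quantitative with rational functions of degree $k$ costs a factor $C^k$ and leaves a bias $r^k$, where $r$ is the radius of the discs. For a functional predictor $r$ is only a negative power of $\log n$, which leads to $k\asymp\log n/\log\log n$.

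The removal of a slowly estimated nuisance to high order is related to work of Mackey et al. (2018) and Jin et al. (2025) on partially linear models, and of Bonhomme et al. (2026) on parametric likelihoods. Our lower bounds use the moment matching idea of Wang et al. (2008).

Section 2 describes the model and the estimator, and Section 3 states the results. All proofs are in the Supplementary Material that follows. We report no numerical studies.

## 2. Functional Linear Regression with Unknown Tilt and Error Law

### 2.1 Model Setup

Let $\mathbb H=L^2[0,1]$. We observe $n$ independent copies of $O=(\delta,\delta Y,Z)$, where $Z\in\mathbb H$ is centered and $\delta$ indicates that $Y$ is observed. The model is

$$Y=\beta+\langle\theta,Z\rangle+\varepsilon,\qquad E\varepsilon=0,\qquad \varepsilon\text{ independent of }Z,\tag{2.1}$$

$$\operatorname{logit}\Pr(\delta=1\mid Z,Y)=G(Z)+\phi Y.\tag{2.2}$$

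Thus $\beta=EY$. Unlike Li et al. (2018), we include no scalar covariates other than the intercept.

Let $Q$ be the law of $Z$, $\Gamma$ its covariance operator, and $F$ the law of $\beta+\varepsilon$. Every component of $\vartheta=(Q,\theta,F,G,\phi)$ is unknown. We write $P_\vartheta$ for the law of $O$, $P_n$ for the empirical law, and $\hat\Gamma=n^{-1}\sum_iZ_i\otimes Z_i$. The parameter space $\mathcal P$ is specified in Section 3 by three known constants $a,b,M$.

### 2.2 Estimation Method

**2.2.1 Estimating Equations.** Let $\mathcal M$ consist of the functions

$$\frac{e^{\mathrm i\langle h,Z\rangle}}{(1+\|h\|)^2}\quad\text{and}\quad\frac{\delta\, e^{\mathrm itY+\mathrm i\langle h,Z\rangle}}{(1+|t|+\|h\|)^2},\qquad t\in\mathbb R,\ h\in\mathbb H .$$

The estimating equations are $(P_n-P_\vartheta)m=0$ and $(P_n-P_\vartheta)(mZ)=0$ for $m\in\mathcal M$. Given a positive invertible operator $A$, we measure their violation by

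$$\rho_A(P,\tilde P)=\sup_{m\in\mathcal M}\big\{|(P-\tilde P)m|+\|A^{-1/2}(P-\tilde P)(mZ)\|\big\}.$$

**2.2.2 The Estimator.** Put $J_n=\lceil n^{1/(a+2b)}\rceil$ and $\alpha_n=J_n^{-a}$. Following the minimum distance principle (Wolfowitz, 1957), let $\hat\vartheta$ minimize, to within $n^{-1/2}$,

$$\mathcal C_n(\vartheta)=\rho_{\hat\Gamma+1}(P_n,P_\vartheta)+J_n^{-1/2}\rho_{\hat\Gamma+\alpha_n}(P_n,P_\vartheta)\tag{2.3}$$

over those $\vartheta\in\mathcal P$ with $\|\Gamma-\hat\Gamma\|_{HS}<n^{-1/2}\log n$. Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. If no $\vartheta$ is feasible, take a fixed element of $\mathcal P$. Restricting the search to a countable dense subset gives a measurable choice.

The estimator needs no bandwidth, no knowledge of the eigenfunctions and no knowledge of the sign of $\phi$. We do not claim that it can be computed efficiently.

## 3. Theoretical Results

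Write $L_n=n^{1/\log\log n}$. Fix $a>1$, $b>a/2$ and $M>1$, and let $\mathcal P$ be the set of all $\vartheta$ that satisfy the following assumptions.

**(A.1)** $Z=\sum_j\sqrt{\lambda_j}\,\xi_jv_j$, where $\{v_j\}$ is an orthonormal basis and $M^{-1}j^{-a}\le\lambda_j\le Mj^{-a}$. The $\xi_j$ are independent, with mean zero and variance one. Each is supported on an interval, on which its density lies in $[M^{-1},M]$.

**(A.2)** $|\langle\theta,v_j\rangle|\le Mj^{-b}$ for all $j$.

**(A.3)** $\int e^{y^2/M}F(dy)\le M$, and $F(dy)\ge M^{-1}dy$ on some interval $K\subset[-M,M]$ of length $1/M$.

**(A.4)** $|G(0)|\le M$ and $|G(z)-G(z')|\le M\|z-z'\|$ on $\mathbb H$.

**(A.5)** $M^{-1}\le|\phi|\le M$.

**(A.6)** $\operatorname{Var}\{\Pr(\delta=1\mid Z)\}\ge M^{-1}$.

**Remark 1.** Li et al. (2018) also assume independent scores, a bounded predictor, polynomial decay, an independent error and a Lipschitz $G$. We drop their assumptions that $\phi$ is known and that the eigenvalues are well spaced. We add the density bounds in (A.1), together with (A.5) and (A.6). Assumption (A.3) covers their normal model, and it allows bounded support, discontinuities and atoms. Assumption (A.6) involves only fully observed variables. The independence in (2.1) is essential to our argument, where it plays the role of an exclusion restriction.

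We consider four losses and their exponents.

| $l$ | Target | Loss $\mathcal E_l$ | Exponent $\gamma_l$ |
|---|---|---|---|
| 1 | tilt | $\lvert\hat\phi-\phi\rvert$ | $1/2$ |
| 2 | mean response | $\lvert\hat\beta-\beta\rvert$ | $1/2$ |
| 3 | coefficient function | $\lVert\hat\theta-\theta\rVert$ | $(2b-1)/(2a+4b)$ |
| 4 | prediction | $\lVert\Gamma^{1/2}(\hat\theta-\theta)\rVert$ | $(a+2b-1)/(2a+4b)$ |

The last two are the familiar complete-data exponents (Hall and Horowitz, 2007; Cardot and Johannes, 2010).

**Theorem 1.** *Under (A.1)–(A.6) there is a constant $C=C(a,b,M)$ such that, for all large $n$, the estimator $\hat\vartheta$ satisfies*

$$\sup_{\vartheta\in\mathcal P}E_\vartheta\,\mathcal E_l\le L_n^{C}\,n^{-\gamma_l},\qquad l=1,\dots,4.$$

**Remark 2.** With $\phi$ and the conditional expectations known, Li et al. (2018) obtain the exponent $(b-1-a/2)/(4a+2b+1)$ for $\mathcal E_3$, which is smaller than $\gamma_3$. The bound for their feasible estimator also contains $h+\{n\psi(h)\}^{-1/2}$, where $\psi(h)$ is a small ball probability. Under (A.1), a ball of radius $cD^{-a/2}$ has probability at most $2^{-D}$. That term is therefore at least of order $(\log n)^{-a/2}$ for every bandwidth $h$.

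Theorem 1 follows from a deterministic stability inequality. A tilde marks the quantities that belong to a second parameter $\tilde\vartheta$.

**Proposition 1.** *Let $\vartheta,\tilde\vartheta\in\mathcal P$ and $\alpha\in(0,1]$, with $\|\Gamma-\tilde\Gamma\|_{HS}\le\alpha$. Put*

$$d_\theta=\|(\tilde\Gamma+\alpha)^{-1/2}\tilde\Gamma(\tilde\theta-\theta)\|,\qquad d=d_\theta+|\tilde\phi-\phi|+|\tilde\beta-\beta|,$$

$$\rho=\rho_{\tilde\Gamma+\alpha}(P_\vartheta,P_{\tilde\vartheta})+\|\Gamma-\tilde\Gamma\|_{HS}.$$

*Then $d\le L_n^C(\rho+n^{-1/2})$ for all $n\ge n_0$, where $C$ and $n_0$ depend only on $a,b,M$.*

The next theorem shows that a power of $L_n$ must be paid.

**Theorem 2.** *Fix $\phi_0\ne0$ and any law $Q$ that satisfies (A.1) for some constant. If $M$ is large enough, there is $c>0$ such that, for all large $n$,*

$$\inf\ \sup E_\vartheta\,\mathcal E_l\ge L_n^{c}\,n^{-\gamma_l},\qquad l=1,\dots,4.$$

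*The infimum is over all estimators, and the supremum is over the $\vartheta\in\mathcal P$ with predictor law $Q$. For $l\ge2$ the supremum may be restricted to $\phi=\phi_0$. For $l=2$ it may further be restricted to $\theta=0$ and to laws $F$ whose density is within a factor $1\pm n^{-1/3}$ of the standard normal density.*

**Corollary 1.** *For $M$ large enough, the minimax risk over $\mathcal P$ under the loss $\mathcal E_l$ is $n^{-\gamma_l+\Theta(1/\log\log n)}$. In particular, neither $\phi$ nor $EY$ has a uniformly root-$n$ consistent estimator.*

We do not determine the constant in the second-order term. Our last result shows that (A.6) cannot be removed.

**Theorem 3.** *Let $Q$, $\phi_0$ and $M$ be as in Theorem 2, and assume only (A.1)–(A.5). Even if $Q$, $\phi=\phi_0$ and $\theta=0$ are known, the minimax risk under $\mathcal E_2$ is at least $c(\log n)^{-2(a+4)}$ for all large $n$.*

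## Supplementary Material

The positive constants $c$ and $C$ may change from line to line. In Sections S1–S3 they depend only on $a,b,M$. Under (A.1) we have $|\xi_j|\le M$, and the support of $Q$ is compact and convex.

Put $u(z)=G(z)+\phi\langle\theta,z\rangle$. Given $Z=z$ and $Y-\langle\theta,z\rangle=y$, the response probability is $\operatorname{expit}\{u(z)+\phi y\}$. For two parameters we write

$$g=\tilde\theta-\theta,\qquad g_j=\langle g,\tilde v_j\rangle,\qquad\Delta(z)=\langle g,z\rangle,\qquad\kappa=\tilde\phi-\phi.$$

### S1. Preliminary Lemmas

**Lemma 1.** *Let $\tilde\Pi_J$ be the projection onto the closed span of $\{\tilde v_j:j>J\}$. If $|\langle x,v_l\rangle|\le Cl^{-p}$ with $p>1/2$, then*

$$\|\tilde\Pi_Jx\|\le CJ^{1/2-p}+C\|\Gamma-\tilde\Gamma\|_{HS}\Big(\sum_{l\le J}l^{2a-2p}\Big)^{1/2}.$$

*Proof.* For $l\le cJ$ we have $\lambda_l\ge2\sup_{j>J}\tilde\lambda_j$. Since $(\lambda_l-\tilde\Gamma)\tilde\Pi_Jv_l=\tilde\Pi_J(\Gamma-\tilde\Gamma)v_l$, it follows that $\|\tilde\Pi_Jv_l\|\le2\|(\Gamma-\tilde\Gamma)v_l\|/\lambda_l$. Sum over these $l$ by the Cauchy–Schwarz inequality. The remaining part of $x$ has norm at most $CJ^{1/2-p}$. ∎

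**Lemma 2.** *In the setting of Proposition 1, $d+\sup_{\operatorname{supp}\tilde Q}|u-\tilde u|\to0$ as $\rho\to0$, uniformly in $\vartheta,\tilde\vartheta,\alpha$.*

*Proof.* We first prove identification. Suppose that $(P_\vartheta-P_{\tilde\vartheta})m=0$ for all $m\in\mathcal M$. Then $Q=\tilde Q$. Moreover, $\operatorname{expit}\{u(z)+\phi y\}F(dy)$ is the image of $\operatorname{expit}\{\tilde u(z)+\tilde\phi y\}\tilde F(dy)$ under $y\mapsto y+\Delta(z)$. This holds for almost every $z$, and by continuity for every $z$ in the support.

Let $\mathcal L(s)=\int e^{sy}F(dy)$, an entire function, and define $\tilde{\mathcal L}$ in the same way. Clearing the two logistic denominators gives

$$\mathcal L(s)+A(z)\mathcal L(s-\tilde\phi)=e^{s\Delta(z)}\{\tilde{\mathcal L}(s)+B(z)\tilde{\mathcal L}(s-\phi)\},$$

where $A=e^{-\tilde u+\tilde\phi\Delta}$ and $B=e^{-u-\phi\Delta}$.

Suppose that $g\ne0$. For every small $h>0$ there are support points $z_0,z_1,z_2$ with $\Delta(z_j)=jh$. The left sides above lie in a two-dimensional space of functions of $s$. Hence there are $c_0,c_1,c_2$, not all zero, with

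$$\tilde{\mathcal L}(s)\sum_jc_je^{jhs}+\tilde{\mathcal L}(s-\phi)\sum_jc_jB(z_j)e^{jhs}=0.$$

The meromorphic function $\tilde{\mathcal L}(s-\phi)/\tilde{\mathcal L}(s)$ thus has period $2\pi\mathrm i/h$ for all small $h$, so it is constant. Then $e^{-\phi y}$ is constant $\tilde F$-almost everywhere, contrary to (A.3). Therefore $g=0$, and

$$\{1+A(z)e^{-\tilde\phi y}\}F(dy)=\{1+B(z)e^{-\phi y}\}\tilde F(dy).$$

By (A.6) there are two support points with $B_1\ne B_2$. Cross-multiplication gives, almost everywhere on $K$ and hence for all $y$,

$$(A_1-A_2)e^{-\tilde\phi y}+(B_2-B_1)e^{-\phi y}+(A_1B_2-A_2B_1)e^{-(\phi+\tilde\phi)y}=0.$$

Since $\tilde\phi\neq0$, the middle term can cancel only if $\tilde\phi=\phi$. Then $A_1-A_2=B_1-B_2$ and $A_1B_2=A_2B_1$, so $A_1=B_1$. Consequently $F=\tilde F$, and $u=\tilde u$ on the support.

Now take any sequence of pairs with $\rho\to0$. By applying a unitary map to each pair, we may keep $\{v_j\}$ fixed. Along a subsequence the following converge for both members of the pair:

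- the eigenvalues, the coefficients in (A.2), the tilts, and the intervals in (A.1) and (A.3);
- the score laws and the error laws, weakly and with their moments;
- the functions $G$ and $\tilde G$, uniformly on compact sets.

The operators $\Gamma$ and $\tilde\Gamma$ have a common limit, which is compact and injective. Since $\tilde v_j=\tilde\Gamma\tilde v_j/\tilde\lambda_j$, a further subsequence makes every $\tilde v_j$ converge, and the limits form an orthonormal basis. The uniform tail bounds then give convergence of $\theta,\tilde\theta$ in norm, of $Q,\tilde Q$ weakly, and of the supports in Hausdorff distance. The two limits belong to $\mathcal P$ and agree on $\mathcal M$. The claim follows from identification and the bound $d_\theta\le C\|g\|$. ∎

**Lemma 3.** *Let $I\subset[1/C,C]$ be an interval of length at least $c$. Let $P_0,P_1$ be complex polynomials of degree at most $N\ge1$, and let $m$ be the largest modulus of their coefficients. Then $\sup_I|P_0(x)+P_1(x)\log x|\ge C^{-N}m$.*

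*Proof.* Take $m=1$, write $f=P_0+P_1\log x$, and suppose that $s=\sup_I|f|\le1$. On a fixed ellipse around $I$ in the right half-plane, $|f|\le C^N$. By the two-constants theorem (Ransford, 1995), $|f|\le C^Ns^{1/2}$ on the neighborhood where the harmonic measure of $I$ is at least $1/2$. Cauchy's estimate gives $|f^{(N+1)}|\le N!\,C^Ns^{1/2}$ on $I$.

If $P_1=\sum_jp_jx^j$, then

$$x^{N+1}f^{(N+1)}(x)=\sum_{j=0}^N(-1)^{N-j}j!\,(N-j)!\,p_jx^j.$$

The coefficients of a polynomial of degree $N$ are at most $C^N$ times its supremum on $I$, and $j!(N-j)!\ge2^{-N}N!$. Hence $|p_j|\le C^Ns^{1/2}$. The same bound follows for the coefficients of $P_0=f-P_1\log x$. Thus $1\le C^Ns^{1/2}$. ∎

**Lemma 4 (separation of poles).** *Fix $c_0>0$. Let $t_1,\tilde t_1,t_2,\tilde t_2\in[8c_0,1/c_0]$ satisfy $|t_1-t_2|\ge8c_0$ and $|t_i-\tilde t_i|\le c_0$. For $0<r\le c_0/4$ put*

$$\Omega_i(r)=\{x\in\mathbb C\cup\{\infty\}:|x+t_i|>r,\ |x+\tilde t_i|>r\}.$$

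*Let $R_i,S_i$ be holomorphic on $\Omega_i(r)$ and bounded there by $B$. Let $F$ and $\phi$ satisfy (A.3) and (A.5). With $x=e^{-\phi y}$, suppose that*

$$\Big|\int\psi\,\{R_1-R_2+y(S_1-S_2)\}\,dF\Big|\le\tau\|\psi\|_{C^4}$$

*for all smooth $\psi$ supported in $K$. Then, for every $k\ge1$ and with $C$ also depending on $c_0$,*

$$\sup_{x\ge0}\{|R_1(x)-R_1(0)|+|S_1(x)-S_1(0)|\}\le C^k(\tau+Br^k).$$

*Proof.* Let $\mathcal T$ be the circle $|x+t_1|=4c_0$. The four points $-t_i,-\tilde t_i$ are at distance at least $3c_0$ from $\mathcal T\cup[0,\infty)$.

Represent $R_i-R_i(\infty)$ by Cauchy's formula. If $|t_i-\tilde t_i|\le4r$, use the circle of radius $6r$ about $-t_i$. Otherwise use the two circles of radius $2r$ about $-t_i$ and $-\tilde t_i$. Expand the Cauchy kernel about each center and keep $k$ terms. This gives a rational function $R_i^k$, with poles of order at most $k$ at $-t_i,-\tilde t_i$ only, such that $|R_i-R_i^k|\le B(Cr)^k$ on $\mathcal T\cup[0,\infty)$. Define $S_i^k$ in the same way.

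Since $y=-\phi^{-1}\log x$, we can write

$$H:=R_1^k-R_2^k+y(S_1^k-S_2^k)=\frac{P_0(x)+P_1(x)\log x}{\prod_i(x+t_i)^k(x+\tilde t_i)^k},$$

with polynomials of degree at most $4k$. Let $m$ be the largest modulus of their coefficients, and let $K'$ be the middle half of $K$. Then $\|H\|_{C^4(K)}\le C^km$, while Lemma 3 gives $\sup_{K'}|H|\ge C^{-k}m$. Together these imply $\int_{K'}|H|^2dy\ge C^{-k}m^2$.

Let $\psi$ be the complex conjugate of $H$ times a fixed nonnegative cutoff that equals one on $K'$. By (A.3) and the hypothesis, $C^{-k}m^2\le C^km(\tau+Br^k)$. Hence $|R_1^k-R_2^k|\le C^k(\tau+Br^k)$ on $\mathcal T$.

The poles of $R_1^k$ lie inside $\mathcal T$, and those of $R_2^k$ lie outside. For $x\ge0$, therefore,

$$R_1^k(x)-R_1^k(\infty)=\frac1{2\pi\mathrm i}\oint_{\mathcal T}\frac{R_1^k(\zeta)-R_2^k(\zeta)}{x-\zeta}\,d\zeta .$$

This proves the bound for $R_1$. The argument for $S_1$ is identical. ∎

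### S2. Proof of Proposition 1

Since $d$ is bounded, the claim is immediate when $\rho$ exceeds a fixed constant. It is also immediate when $d\le\max(\rho,n^{-1/2})$. By Lemma 2 we may thus assume that $d>\max(\rho,n^{-1/2})$, and that $d$ and $\sup_{\operatorname{supp}\tilde Q}|u-\tilde u|$ are below any prescribed constant.

Put $\ell=\log(1/d)$. We use $\Lambda$ for any quantity of the form $\exp(C\ell/\log\ell)$, and $\tau$ for any quantity of the form $\Lambda(\rho+d^{1+c})$ with $c\le1$. We will show that $d\le\tau$.

**Step 1: second-order terms.** The definition of $d_\theta$ gives $|g_j|\le Cj^ad_\theta$. By Lemma 1, $\|g\|\le CdJ^{a+1/2}+CJ^{1/2-b}$ for every $J$, so $\|g\|\le Cd^c$. Write $E$ and $\tilde E$ for expectations under $Q$ and $\tilde Q$. Because the scores are independent and bounded,

$$(\tilde E\Delta^4)^{1/2}\le C\tilde E\Delta^2\le C\|\tilde\Gamma g\|\,\|g\|\le Cd^{1+c}.\tag{S.1}$$

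**Step 2: two cells.** Let $D=\lceil\sqrt\ell\,\rceil$. The response rate under $\tilde\vartheta$ is a Lipschitz function of $\tilde u$. By (A.6), there are therefore $z_1,z_2\in\operatorname{supp}\tilde Q$ with $\tilde u(z_1)-\tilde u(z_2)\ge c$. We may take their first $D$ scores to be at least $1/D$ away from the ends of the supporting intervals.

Let $\chi$ be smooth, even, supported in $[-1,1]$, equal to one on $[-1/2,1/2]$ and nonincreasing on $[0,1]$. For $i=1,2$ define

$$\chi_i(z)=\prod_{j\le D}\chi\big(D\tilde\lambda_j^{-1/2}\langle z-z_i,\tilde v_j\rangle\big),\qquad E_if=\frac{E(\chi_if)}{\tilde E\chi_i},\qquad\tilde E_if=\frac{\tilde E(\chi_if)}{\tilde E\chi_i}.$$

Then $\tilde E\chi_i\ge(MD)^{-D}\ge1/\Lambda$. Cell $i$ is the set of points in either support at which $\chi_i>0$. By Lemma 1 with $p=a/2$, it lies within distance $r^2$ of $z_i$, where $r=\ell^{-c}$.

Call $f$ *admissible* if $f=1$, or if $f(z)=\langle h,z\rangle$ with $\|(\tilde\Gamma+\alpha)^{1/2}h\|\le CD$. Since $\Gamma\le\tilde\Gamma+\alpha$, an admissible $f$ has $Ef^2+\tilde Ef^2\le CD^2$. A *test function* is a smooth $\psi$ supported in $|y|\le T+1$, where $T=\sqrt{4M\ell}$.

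Apply Fourier inversion to $\psi$ and to each factor of $\chi_i$. This writes $\delta\chi_i(Z)\psi(Y-\langle\theta,Z\rangle)$ as an integral of members of $\mathcal M$ against a complex measure of total variation at most $C^D\sqrt T\|\psi\|_{C^3}$. The same holds for $\chi_i(Z)$, with total variation at most $C^D$. For admissible $f$ we obtain

$$E_if-\tilde E_if=O(\Lambda\rho),\qquad\frac{(P_\vartheta-P_{\tilde\vartheta})\{\delta\chi_if\,\psi(Y-\langle\theta,Z\rangle)\}}{\tilde E\chi_i}=O(\Lambda\rho\|\psi\|_{C^3}).\tag{S.2}$$

In particular, $E_i1$ is close to one.

Put $x=e^{-\phi y}$ and

$$q_z=\frac{e^{u(z)}}{e^{u(z)}+x},\qquad\tilde q_z=\frac{e^{\tilde u(z)}}{e^{\tilde u(z)}+x}.$$

Both functions use $\phi$, and neither uses $\tilde\phi$. The numbers $t_i=e^{u(z_i)}$ and $\tilde t_i=e^{\tilde u(z_i)}$ satisfy the hypotheses of Lemma 4 for a fixed $c_0$.

For $z$ in cell $i$, the functions $q_z/q_{z_i}-1$ and $\omega_z:=\tilde q_z/\tilde q_{z_i}-1$ are holomorphic in $x$ and $O(r)$ on $\Omega_i(r/2)$. Differentiating with respect to $e^{\tilde u(z)}$ shows that $\omega_z$ is Lipschitz in $z$ with constant $C/r$. Suppressing the index $i$, define the following functions of $x$:

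$$A=E_iq_Z,\quad\tilde A=\tilde E_i\tilde q_Z,\quad\mu(f)=\frac{E_i(fq_Z)}{A},\quad\tilde\mu(f)=\frac{\tilde E_i(f\tilde q_Z)}{\tilde A}.$$

The ratios $A/q_{z_i}$ and $\tilde A/\tilde q_{z_i}$ are close to one. Hence, for admissible $f$, the functions $\mu(f)$, $\tilde\mu(f)$ and $\tilde\mu\{f(1-\tilde q_Z)\}$ are holomorphic on $\Omega_i(r/2)$ and bounded there by $\Lambda$.

A prime denotes $d/dy=-\phi x\,d/dx$. If a holomorphic function on $\Omega_i(r/2)$ is bounded by $\Lambda$, then so are its $y$-derivatives of any fixed order on $\Omega_i(r)$, by Cauchy's estimate and the maximum principle. These derivatives vanish at $x=0$. Also, $A,\tilde A\ge e^{-CT}\ge1/\Lambda$ for $|y|\le T+1$. We may therefore multiply a test function by any such holomorphic function, or by $1/A$ or $1/\tilde A$, at the cost of a factor $\Lambda$ in its norm.

**Step 3: a covariance without zeros.** Under $\tilde E_i$ the coordinates $\langle Z,\tilde v_j\rangle$ are independent. Their variances are $\nu_j=\tilde\lambda_j$ for $j>D$, and $\nu_j\asymp\tilde\lambda_j/D^2$ for $j\le D$. Moreover $\nu:=\max_j\nu_j\le r^4$. A bar will denote centering under $\tilde E_i$.

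Let $p_j$ and $m_j$ be the density and mean of the $j$th coordinate. Its Stein kernel (Stein, 1986) is

$$w_j(t)=\frac1{p_j(t)}\int_t^\infty(v-m_j)p_j(v)\,dv=\frac1{p_j(t)}\int_{-\infty}^t(m_j-v)p_j(v)\,dv,$$

and $0\le w_j\le C\nu_j$. For $j>D$ this follows from the density bounds in (A.1). For $j\le D$, integrate over the side of $t$ away from the center of the bump, where $p_j(v)\le M^2p_j(t)$.

Integration by parts in each coordinate gives, for Lipschitz $H$,

$$\tilde E_i(\bar\Delta H)=\sum_jg_j\tilde E_i(w_j\,\partial_jH),\qquad\text{where }\sum_j|\partial_jH|^2\le2\operatorname{Lip}(H)^2\ \text{ a.e.}\tag{S.3}$$

Set

$$s^2=\sum_j\frac{g_j^2\nu_j^2}{\nu_j+\alpha},\qquad N^2=\sum_jg_j^2\nu_j^2\le s^2(\nu+\alpha).$$

Then $cD^{-2}d_\theta\le s\le d_\theta$. By (S.3), $|\tilde E_i(\bar\Delta\,\omega_Z)|\le CN/r$. Only the first $D$ coordinates contribute to $\tilde E_i\Delta$, so $|\tilde E_i\Delta|\le D^Cd_\theta$. Hence

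$$|\tilde\mu(\Delta)|\le\Lambda d_\theta\quad\text{on }\Omega_i(r/2).\tag{S.4}$$

If $g\neq0$, define

$$f^*(z)=\sum_jf_j\langle z,\tilde v_j\rangle,\qquad f_j=\frac{g_j\nu_j}{s(\nu_j+\alpha)}.$$

We have $\sum_jf_j^2(\nu_j+\alpha)=1$. Thus $f^*$ is admissible and $\tilde E_i\bar f^{*2}\le\nu/(\nu+\alpha)$, which gives $N(\tilde E_i\bar f^{*2})^{1/2}\le sr^2$. Also $\tilde E_i(\bar f^*\bar\Delta)=\sum_j\nu_jg_jf_j=s$, and every term of this sum is nonnegative.

Taking $H=\bar f^*\omega_Z$ in (S.3) yields

$$|\tilde E_i(\bar\Delta\bar f^*\omega_Z)|\le Crs+Cr^{-1}N(\tilde E_i\bar f^{*2})^{1/2}\le Crs.$$

Similarly, $|\tilde E_i(\bar f^*\omega_Z)\,\tilde E_i(\bar\Delta\,\omega_Z)|\le Cr^2s$. Therefore

$$V:=\tilde\mu(f^*\Delta)-\tilde\mu(f^*)\tilde\mu(\Delta)=s\{1+O(r)\}\quad\text{on }\Omega_i(r/2).\tag{S.5}$$

In particular, $d_\theta/V$ is holomorphic there and bounded by $CD^2$.

**Step 4: local estimating equations.** Under $\tilde\vartheta$, the residual $Y-\langle\theta,Z\rangle$ equals $y+\Delta(Z)$ with $y\sim\tilde F$, and the response probability is $\operatorname{expit}(\tilde u+\phi y+\kappa y)$. Expand to first order in $\Delta$ and $\kappa y$. The remainder is at most $C\|\psi\|_{C^2}(\Delta^2+\kappa^2y^2)$. By (S.1) and (S.2), every admissible $f$ satisfies

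$$\int\psi\,\mu(f)A\,dF=\int\big[\psi\tilde\mu(f)+\psi'\tilde\mu(f\Delta)+\kappa y\psi\,\tilde\mu\{f(1-\tilde q_Z)\}\big]\tilde A\,d\tilde F+O(\tau\|\psi\|_{C^3}).\tag{S.6}$$

Taking $f=1$ and using (S.4) gives the cruder relation

$$\int\psi\tilde A\,d\tilde F=\int\psi A\,dF+O(\Lambda d\|\psi\|_{C^3}).\tag{S.7}$$

**Step 5: the coefficient function.** We show that $d_\theta\le\tau$, and may suppose that $g\ne0$. Apply (S.6) to the pairs $(f^*,\psi)$ and $(1,\psi\tilde\mu(f^*))$, and subtract:

$$\int\psi\{\mu(f^*)-\tilde\mu(f^*)\}A\,dF=\int\big[\psi'V-\psi\,\tilde\mu(f^*)'\tilde\mu(\Delta)+\kappa y\psi W\big]\tilde A\,d\tilde F+O(\tau\|\psi\|_{C^3}),$$

where $W=\tilde\mu\{f^*(1-\tilde q_Z)\}-\tilde\mu(f^*)\tilde\mu(1-\tilde q_Z)$.

The bracket has $C^3$ norm at most $\Lambda d\|\psi\|_{C^4}$. By (S.7) we may replace $\tilde A\,d\tilde F$ by $A\,dF$, with an error of at most $\Lambda d^2\|\psi\|_{C^4}$. Substituting $\psi d_\theta/(VA)$ for $\psi$, we obtain for $i=1,2$

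$$d_\theta\int\psi'\,dF=\int\psi\,(R_i+yS_i)\,dF+O(\tau\|\psi\|_{C^4}),\tag{S.8}$$

where

$$R_i=\frac{d_\theta}V\big\{\mu(f^*)-\tilde\mu(f^*)+\tilde\mu(f^*)'\tilde\mu(\Delta)\big\}+d_\theta\Big(\frac{V'}V+\frac{A'}A\Big),\qquad S_i=-\kappa\frac{d_\theta}VW.$$

These functions are holomorphic on $\Omega_i(r)$ and bounded by $\Lambda$. For the term $A'/A$, use $q_{z_i}'/q_{z_i}=\phi(1-q_{z_i})$ and the fact that $A/q_{z_i}$ is close to one. At $x=0$ we have $q_z=\tilde q_z=1$, and all derivatives vanish. Thus $S_i(0)=0$, and $R_i(0)=O(\tau)$ by (S.2).

The left side of (S.8) does not depend on $i$. Subtract the two equations and apply Lemma 4 with

$$k=\lceil2\ell/\log(1/r)\rceil=O(\ell/\log\ell),$$

so that $r^k\le d^2$ and $C^k\le\Lambda$. We get $|R_1|+|S_1|\le\tau$ on $[0,\infty)$.

Let $\psi_0$ be a test function that equals $y$ on $[-T,T]$, with $|\psi_0(y)|\le|y|$ and $\|\psi_0\|_{C^4}\le CT$. By (A.3), $\int\psi_0'\,dF\ge1/2$. Equation (S.8) with $\psi=\psi_0$ now gives $d_\theta\le\tau$.

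**Step 6: the tilt and the mean.** By (S.4) and Step 5, $|\tilde\mu(\Delta)|\le\tau$. Apply (S.6) to the pair $(1,\psi/\tilde A)$, and use (S.7) on the term that contains $\kappa$. This gives

$$\int\psi\,d\tilde F=\int\psi\,(R_i+yS_i)\,dF+O(\tau\|\psi\|_{C^4}),\tag{S.9}$$

where now $R_i=A/\tilde A$ and $S_i=-\kappa R_i\,\tilde\mu(1-\tilde q_Z)$. These functions are holomorphic and bounded by $\Lambda$ on $\Omega_i(r)$, with $R_i(0)=E_i1=1+O(\tau)$ and $S_i(0)=0$.

The left side of (S.9) again does not depend on $i$. Lemma 4 yields $|R_1-1|+|S_1|\le\tau$ on $[0,\infty)$. At $x=1$ we have $R_1\,\tilde\mu(1-\tilde q_Z)\ge c$, so $|\kappa|\le\tau$. By (A.3), the integrals of $\psi_0$ under $F$ and $\tilde F$ are within $Cd^2$ of $\beta$ and $\tilde\beta$. Hence (S.9) gives $|\tilde\beta-\beta|\le\tau$.

We have shown that $d\le\Lambda(\rho+d^{1+c})$. For small $d$ we have $\Lambda d^c\le1/2$, so $d\le2\Lambda\rho$. Finally, $d>n^{-1/2}$ implies $2\Lambda\le L_n^C$. ∎

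### S3. Proof of Theorem 1

Let $\vartheta$ be the true parameter. We first show that

$$E\rho_{\Gamma+\alpha}(P_n,P_\vartheta)\le Cn^{-1/2}\{1+\operatorname{tr}\Gamma(\Gamma+\alpha)^{-1}\}^{1/2}.\tag{S.10}$$

Put $V=(1,(\Gamma+\alpha)^{-1/2}Z)$ and $X=(\delta Y,Z)$. Consider the functions $\delta\langle w,V\rangle\cos\langle\omega,X\rangle$ with $\|w\|\le1$ and $\|\omega\|\le R$, where $R\ge1$. Their increments are at most

$$|\langle w-w',V\rangle|+\|V\|\,|\langle\omega-\omega',X\rangle|.$$

By Gaussian symmetrization and the Sudakov–Fernique inequality (Ledoux and Talagrand, 1991), the expected supremum of $|P_n-P_\vartheta|$ over this class is at most

$$\frac Cn\Big\{E\Big\|\sum_iN_iV_i\Big\|+R\,E\Big\|\sum_iN_i\|V_i\|X_i\Big\|\Big\}\le\frac{CR}{\sqrt n}(E\|V\|^2)^{1/2}.$$

Here the $N_i$ are independent standard normal variables, and we used $E(\|X\|^2\mid Z)\le C$. The same bound holds with the sine, and without the factor $\delta$. Summing over $R=1,2,4,\dots$ with the weights $CR^{-2}$ built into $\mathcal M$ proves (S.10). The trace is $O(1)$ for $\alpha=1$ and $O(J_n)$ for $\alpha=\alpha_n$.

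By the bounded differences inequality, $\vartheta$ is feasible except on an event of probability $O(e^{-c\log^2n})$. All losses are bounded, so we may disregard that event. Write $\tilde\vartheta=\hat\vartheta$. Then $\|\Gamma-\tilde\Gamma\|_{HS}\le2n^{-1/2}\log n$, which is $o(\alpha_n)$ because $b>a/2$. Thus $\Gamma+\alpha$, $\hat\Gamma+\alpha$ and $\tilde\Gamma+\alpha$ agree within a factor of two for $\alpha\in\{1,\alpha_n\}$.

Now combine (S.10), the inequality $\mathcal C_n(\hat\vartheta)\le\mathcal C_n(\vartheta)+n^{-1/2}$ and the triangle inequality. They give $E\rho\le Cn^{-1/2}\log n$ for $\alpha=1$, and $E\rho\le C(J_n/n)^{1/2}$ for $\alpha=\alpha_n$. Proposition 1 with $\alpha=1$ settles the cases $l=1,2$.

With $\alpha=\alpha_n$ and $J=J_n$, it gives $Ed_\theta\le L_n^C(J/n)^{1/2}$. We also have $\sum_{j\le J}\tilde\lambda_jg_j^2\le Cd_\theta^2$. By (A.2), Lemma 1 and $n^{-1/2}\asymp J^{-a/2-b}$,

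$$\|\tilde\Pi_Jg\|\le C(\log n)^{3/2}J^{1/2-b}.$$

Therefore

$$\|g\|\le C\alpha_n^{-1/2}d_\theta+\|\tilde\Pi_Jg\|,\qquad\|\Gamma^{1/2}g\|\le\|(\tilde\Gamma+\alpha_n)^{1/2}g\|\le Cd_\theta+C\alpha_n^{1/2}\|\tilde\Pi_Jg\|.$$

Since $J^{1/2-b}\asymp n^{-\gamma_3}$ and $\alpha_n^{1/2}J^{1/2-b}\asymp(J/n)^{1/2}\asymp n^{-\gamma_4}$, this settles $l=3,4$. ∎

### S4. Proofs of Theorems 2 and 3

Let $Q$ satisfy (A.1) with constant $M_0$. Constants may now depend on $M_0$ and $\phi_0$. Put $\eta=(\log n)^{-(a+4)}$.

**Lemma 5.** *For large $n$ there is a random function $U:\operatorname{supp}Q\to[-1,1]$, independent of the design, with the following properties.*

*(i) With probability at least $1-n^{-2}$, its Lipschitz constant is at most $C(\log n)^{(a+3)/2}$.*

*(ii) For all designs outside a set of probability $1/n$, the values $U(Z_1),\dots,U(Z_n)$ are independent and uniform on $[-1,1]$.*

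*Proof.* Let $D=\lceil5\log n\rceil$ and $y_j(z)=8M_0\lambda_j^{-1/2}\langle z,v_j\rangle$ for $j\le D$. Let $\varphi(t)=\cos(\pi t/2)1\{|t|\le1\}$. With independent standard normal variables $N_m$, set

$$N(z)=\sum_{m\in\mathbb Z^D}N_m\prod_{j\le D}\varphi\{y_j(z)-m_j\},\qquad U=2\Phi(N)-1,$$

where $\Phi$ is the standard normal distribution function.

Since $\sum_{l\in\mathbb Z}\varphi(t-l)^2=1$, each $N(z)$ is standard normal. Two points use disjoint sets of the $N_m$ if some coordinate $y_j$ differs by at least two. For two independent predictors this fails with probability at most $2^{-D}$. A union bound proves (ii).

The image of the support meets at most $C^D$ unit lattice cubes. On each cube, $N$ is a Gaussian multilinear form evaluated at $D$ unit vectors in $\mathbb R^2$. The norm of this form is at most twice its maximum over a product of $1/(2D)$-nets of the circle. Hence all these norms are at most $2D$, except with probability $(CD)^De^{-D^2/2}\le n^{-2}$. On the remaining event $|\partial N/\partial y_j|\le\pi D$, which gives (i). ∎

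Let $f_N$ be the standard normal density and $w_0=\operatorname{expit}(\phi_0y)$. Define $\zeta(y)=(1-w_0)(w_0-c_*)$, with $c_*\in(0,1)$ chosen so that $\int\zeta f_N=0$. Since $\zeta$ changes sign exactly once, $\int y\zeta f_N\ne0$.

Let $f_*(y)\propto\exp(-y^{2q})$, where $q=\lceil\log\log n\rceil$. We use three paths of response densities and tilts:

- (a) $f_m(y)=f_*(y-m)$ and $\phi_m=\phi_0$;
- (b) $f_m=f_*$ and $\phi_m=\phi_0+m$;
- (c) $f_m=(1+m\zeta)f_N$ and $\phi_m=\phi_0$.

Given a function $H$ on $[-1,1]\times[-M_0,M_0]$, let $P_{m,s}$ be the law of $(\delta,\delta Y)$ when $Y\sim f_m$, $U$ is an independent uniform variable on $[-1,1]$, and

$$\operatorname{logit}\Pr(\delta=1\mid Y,U)=s+\log\{1+\eta U+mH(U,s)\}+\phi_mY.$$

**Lemma 6.** *For each $c_1>0$ there is $c_2>0$ with the following property. For large $n$ and each path, there is a function $H$ whose supremum norm and first partial derivatives are at most $n^{c_1/4}$, such that the Fisher information of $m\mapsto P_{m,s}$ is at most $L_n^{-c_2}$ whenever $|m|\le n^{-c_1}$ and $|s|\le M_0$.*

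*Proof.* Put $w=\operatorname{expit}(s+\phi_0y)$. Adding $\log(1+t)$ to the logit changes $w$ to $(1+t)w/(1+tw)$. Let $p_m(y)$ be the subdensity of the observed responses, and let $\bar w=E\{(1+\eta U)w/(1+\eta Uw)\}$, so that $\bar w\ge w/2$. Then

$$\partial_m\log p_m\big|_{m=0}=\frac{w(1-w)}{\bar w}\Big[E\frac{H(U,s)}{(1+\eta Uw)^2}+T_s(w)\Big],\tag{S.11}$$

where on the three paths $T_s(w)$ equals, respectively,

$$\frac{2qy^{2q-1}\bar w}{w(1-w)},\qquad y\,E\frac{1+\eta U}{(1+\eta Uw)^2},\qquad\frac{\zeta(y)\bar w}{w(1-w)}.$$

For (a) and (b), let $\mathcal Y=[-2,2]$, and let $I\subset(0,1)$ be a fixed compact interval that contains all the corresponding values of $w$. For (c), let $\mathcal Y=\mathbb R$ and $I=[0,1]$.

Substitute $y=(\operatorname{logit}w-s)/\phi_0$. In each case $T_s$ and $\partial_sT_s$ are holomorphic in $w$, and bounded by $(\log n)^C$, on a fixed neighborhood of $I$. In case (c) the singularities at $0$ and $1$ are removable, because $\bar w$ contains the factor $w$ and $1-w_0=(1-w)/(1-w+e^{-s}w)$.

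Let $k=\lfloor c_3\log n/\log\log n\rfloor$, and let $\sum_{j\le k}b_j(s)w^j$ be the truncated Chebyshev series of $T_s$ on $I$. The Chebyshev coefficients of a function holomorphic near $I$ decay geometrically (Trefethen, 2019, Chapter 8). The truncation error is therefore at most $e^{-ck}$, and $|b_j|+|b_j'|\le C^k$.

Let $H(\cdot,s)$ be the polynomial of degree at most $2k$ determined by

$$E\{U^jH(U,s)\}=\begin{cases}-b_j(s)/\{(j+1)(-\eta)^j\},&0\le j\le k,\\0,&k<j\le2k.\end{cases}$$

The normalized Legendre polynomials of degree at most $2k$ have coefficients at most $C^k$. Expanding $H$ in them shows that $H$ and its first partial derivatives are bounded by $B=(C/\eta)^k$. For small $c_3$ we have $B\le n^{c_1/4}$.

Now expand $(1+\eta Uw)^{-2}=\sum_j(j+1)(-\eta Uw)^j$. The terms with $j>2k$ contribute at most $(C\eta)^k$. Hence (S.11) is at most $e^{-ck}$ in absolute value on $\mathcal Y$. On that set $|\partial_m^2\log p_m|\le CB^2$. For $|m|\le n^{-c_1}$, the score on $\mathcal Y$ is thus at most $e^{-ck}+Cn^{-c_1/2}$.

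In cases (a) and (b), the score for $|y|>2$ is at most $C(B+|y|)+2q|y-m|^{2q-1}$, and $p_m\le f_m$. Since $1.9^{2q}\ge(\log n)^{1.2}$, this region contributes $o(1/n)$ to the information.

Finally, $\Pr(\delta=0)\ge c$. By the Cauchy–Schwarz inequality, the outcome $\delta=0$ contributes at most $C\int(\partial_mp_m)^2/p_m$. The total information is at most $Ce^{-ck}\le L_n^{-c_2}$. ∎

**Proof of Theorem 2.** Apply Lemma 6 with $c_1<\min(1/3,\gamma_3)$, and put $n_*=nL_n^{-c_2}$. Let $s(z)=\lambda_1^{-1/2}\langle z,v_1\rangle$. Let $m(z)$ be a constant or a linear function whose supremum norm and Lipschitz constant on the support are at most $n^{-c_1}$. With $U$ from Lemma 5, set

$$G(z)=s(z)+\log\{1+\eta U(z)+m(z)H(U(z),s(z))\}.$$

Extend $G$ to $\mathbb H$ by composing it with the nearest-point projection onto the support. Given $Z=z$, let $Y$ have density $f_{m(z)}$, and use the tilt of the chosen path. We take $m$ constant on paths (b) and (c), so that $\theta=0$. On path (a) we take $m(z)=\langle\theta,z\rangle$.

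On the event in Lemma 5(i), the logarithmic term in $G$ has supremum norm and Lipschitz constant $o(1)$. Up to $o(1)$, the response rate is a function of $\xi_1$ with derivative at least $c$. Thus (A.3)–(A.6) hold for large $M$.

Let $\bar P_m$ be the law of the sample, averaged over $U$ conditionally on this event. Removing the conditioning changes $\bar P_m$ by at most $n^{-2}$ in total variation. After that change, given a design as in Lemma 5(ii), the observations have law $\bigotimes_iP_{m(Z_i),s(Z_i)}$. Lemma 6 bounds the Hellinger distance between corresponding factors, and hence

$$\operatorname{TV}(\bar P_m,\bar P_{m'})\le2/n+\sqrt{n_*}\,\sup_z|m(z)-m'(z)|.\tag{S.12}$$

Compare $m=0$ with $m'=n_*^{-1/2}/2$. On path (b) the tilts differ by $m'$. On path (c) the means differ by a fixed nonzero multiple of $m'$. Le Cam's two-point bound (Tsybakov, 2009), applied to these mixtures, gives a risk of at least $cn_*^{-1/2}$ for $l=1,2$.

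For $l=3,4$, use path (a) with $J=\lceil n_*^{1/(a+2b)}\rceil$ and

$$\theta_\omega=c_4J^{-b}\sum_{J<j\le2J}\omega_jv_j,\qquad\omega\in\{0,1\}^J.$$

For small $c_4$ these functions satisfy (A.2), and $\|\theta_\omega\|=o(n^{-c_1})$. If $\omega$ and $\omega'$ differ in one coordinate, then $\sup|m-m'|\le Cc_4J^{-b-a/2}\le Cc_4n_*^{-1/2}$. The right side of (S.12) is then at most $1/2$.

By Assouad's lemma (Tsybakov, 2009), every estimator of $\omega$ has average Hamming risk at least $J/4$. If rounding the coefficients of $\hat\theta$ gives a Hamming error $h\le J$, then

$$\|\hat\theta-\theta_\omega\|\ge cJ^{-b}\sqrt h\ge cJ^{-b-1/2}h.$$

The risk for $l=3$ is therefore at least $cJ^{1/2-b}\asymp n_*^{-\gamma_3}$. For $l=4$ each coordinate carries an additional factor of order $J^{-a/2}$, which gives $cn_*^{-\gamma_4}$. Since $n_*=nL_n^{-c_2}$, the theorem follows. ∎

**Proof of Theorem 3.** In the first model, let $G=0$ and let $Y$ have density $f_N$. In the second, let $G(z)=\log\{1+\eta U(z)+m\}$, where $0\le m\le\eta^2/3$. Averaged over a uniform $U$, the second response probability is

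$$\bar w(y)=w_0\{1+(1-w_0)(m-\eta^2w_0/3)+O(\eta^4)\},$$

uniformly in $y$.

Put $f=f_Nw_0/\bar w$. Its integral exceeds one at $m=0$ and is less than one at $m=\eta^2/3$. Choose $m$ so that $\int f=1$. Then $m=c_*\eta^2/3+O(\eta^4)$ and

$$f=f_N\{1+\eta^2\zeta/3+O(\eta^4)\}.$$

Let $Y$ have density $f$ in the second model. On the event in Lemma 5(i), both models satisfy (A.1)–(A.5). Their mean responses differ by at least $c\eta^2$.

Since $f\bar w=f_Nw_0$, the averaged laws of $(\delta,\delta Y)$ coincide. By Lemma 5, the law of the sample under the first model is within $2/n$ in total variation of the mixture for the second. Le Cam's bound gives a risk of at least $c\eta^2$. ∎
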